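\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}

\newcommand{\e}{\varepsilon}
\newcommand{\eop}{\hfill$\square$}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}

\numberwithin{equation}{section}

\begin{document}

\title[Expansion of the Mean Residual Life]{Asymptotic Expansion of the
Mean Residual Life: a Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\sc Abstract.}
The mean residual life of a component of great age can be approximated
by means of the failure rate and its derivatives. Bradley and Gupta
(2003) stated such an expansion to any order $n$, under growth
conditions on the derivatives of the reciprocal failure rate. We show
that their theorem, as printed, is false for every $n\ge2$, because the
monomials that make up a term may cancel. Under their hypotheses we
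prove the same expansion, with an error that is small compared with the
sum of the absolute values of the monomials in the last term. The proof
is a change of variable followed by Taylor's theorem. It gives the
printed statement in full when $n\le1$, and for every $n$ when the
failure rate is ultimately nondecreasing.

\section{Introduction and Background}\label{sect:Intro}

Let $X$ be the lifetime of a component, with failure rate $r$, integrated
failure rate $R(t)=\int_0^t r(x)\,dx$ and survival function $e^{-R}$.
Since $X$ is finite, $R(t)\to\infty$. A component still working at age
$t$ has mean residual life
\begin{equation}
   m(t)=E(X-t\mid X>t)=\int_t^\infty e^{-(R(x)-R(t))}\,dx.
\label{MRL}
\end{equation}
Throughout, $n$ is a nonnegative integer, and $s=1/r$ is positive and
$n+1$ times continuously differentiable on $(0,\infty)$. We write
$\Theta h=sh'$ and $\Theta^0h=h$. All asymptotic relations refer to
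$t\to\infty$, and $f=o(g)$ means that for each $\e>0$ we ultimately have
$|f|\le\e|g|$.

Chaubey and Sen (1999) gave a two-term approximation to $m$ for
nondecreasing failure rates. The main result of Bradley and Gupta (2003),
their Theorem~5, is an expansion to arbitrary order. Its hypotheses are
that $se^{-R}\to0$ and that
\begin{equation}
   s\,s^{(j+1)}=o\big(s^{(j)}\big),\qquad 0\le j\le n.
\label{H}
\end{equation}
Its conclusions are the explicit formula~(\ref{Theta}) below for
$\Theta^ks$, the ordering
\begin{equation}
   \Theta^{k+1}s=o\big(\Theta^ks\big),\qquad 0\le k\le n,
\label{A}
\end{equation}
and the expansion
\begin{equation}
   m=\sum_{k=0}^n\Theta^ks+o\big(\Theta^ns\big).
\label{B}
\end{equation}
We know of no other proof or earlier correction of this theorem.

The theorem cannot be proved in its printed generality. In
\S\ref{sect:Limit} we give one distribution that satisfies the hypotheses
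for all $n$ and violates both~(\ref{A}) and~(\ref{B}) for all $n\ge2$.
In \S\ref{sect:Asym}, which can be read independently, we prove a
corrected theorem from~(\ref{H}) alone. The only change in the
conclusions is that the size of $\Theta^ks$ is measured by the sum of the
absolute values of its monomials. We then recover the printed theorem
when $n\le1$ or $r$ is ultimately nondecreasing. We also obtain~(\ref{B})
whenever~(\ref{A}) is true, so the proof yields the printed expansion in
every instance in which the printed theorem is correct.

The original argument integrates by parts $n+1$ times, checks that the
boundary terms vanish, and estimates the remainder by comparing it with
the remainder of the preceding order. Here one application of Taylor's
theorem replaces these three steps, and the hypothesis $se^{-R}\to0$ is
not used.

The tools are classical. The integrated failure rate was used as a time
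variable for life expectancy by Goldstein, Cassidy and Wachter (2021), and
our starting point~(\ref{Laplace}) is a form of an identity of Cohen
(2010); see Goldstein and Wachter (2026) for the history. Integrating a
Taylor formula with an exponentially bounded remainder is the usual way to
prove Watson's lemma, as in Olver (1974, Chapter~3). The idea of
applying~(\ref{H}) to one factor of a monomial at a time is Bradley and
Gupta's, and their proof also contains a derivation of~(\ref{B})
from~(\ref{A}). They quote~(\ref{Theta}) from Snyder (1982). We include
the short induction for it, which can be found in Briand, Lopes and Rosas
(2018, \S3.1).

\section{Limiting Behaviour of the Terms}\label{sect:Limit}

Each $\Theta^ks$ is a sum of monomials in $s$ and its derivatives. To
obtain~(\ref{A}), Bradley and Gupta observe that $\Theta h=o(h)$ for each
monomial $h$, and add these relations. Addition, however, gives only
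$o(\sum|h|)$, and $\sum h$ may be far smaller than $\sum|h|$. This can
happen already for
\[
   \Theta^2s=s(s')^2+s^2s'',
\]
whose two monomials cancel exactly when $s(t)=\sqrt{2t}$. An exponentially
small perturbation of that function shows that the gap cannot be filled.

\begin{Thm}\label{Thm:Counter}
Let $s(t)=\sqrt{2t+2e^{-t}}$ for $t\ge0$. Then $r=1/s$ is a strictly
decreasing failure rate, $se^{-R}\to0$, and~\textup{(\ref{H})} holds for
every $n$. Nevertheless, for every $n\ge2$,
\[
   \frac{\Theta^{n+1}s}{\Theta^ns}\to-\infty
   \qquad\text{and}\qquad
   \frac{1}{\Theta^ns}\bigg(m-\sum_{k=0}^n\Theta^ks\bigg)\to-1.
\]
In particular, both~\textup{(\ref{A})} and~\textup{(\ref{B})} fail for
every $n\ge2$.
\end{Thm}

\noindent{\bf Proof.} We have $\Theta s=ss'=1-e^{-t}$, so $s$ is strictly
increasing. Also $R(t)\sim\sqrt{2t}$, so $R\to\infty$ and $se^{-R}\to0$.
With $\varphi(y)=\sqrt{2y}$, the chain rule gives, for each $j\ge0$,
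\[
   s^{(j)}(t)=\varphi^{(j)}(t+e^{-t})+O(e^{-t})\sim c_jt^{1/2-j},
   \qquad c_j=\sqrt2\,\prod_{i=0}^{j-1}\big(\tfrac12-i\big)\ne0.
\]
Hence $ss^{(j+1)}/s^{(j)}=O(t^{-1/2})$, which proves~(\ref{H}).

For $k\ge2$ we have $\Theta^ks=e^{-t}p_k$, where $p_2=s$ and
$p_{k+1}=sp_k'-sp_k$. By induction, $p_k$ is a homogeneous polynomial of
degree $k-1$ in $s,s',s'',\dots$, and its only term free of derivatives is
$(-1)^ks^{k-1}$. Since $s\to\infty$ and each derivative of $s$ is bounded,
the other terms are $O(s^{k-2})$. Thus
\begin{equation}
   \Theta^ks\sim(-1)^ks^{k-1}e^{-t},\qquad k\ge2,
\label{growth}
\end{equation}
and the first limit follows.

Next, direct differentiation gives
\[
   \big((s+\Theta s)e^{-R}\big)'=-(1-e^{-t})e^{-R}.
\]
Integrating over $[t,\infty)$ and using~(\ref{MRL}), we find that
\[
   0<m(t)-s(t)-\Theta s(t)
   =\int_t^\infty e^{-(R(x)-R(t))}e^{-x}\,dx<e^{-t}.
\]
If $n\ge2$, then by~(\ref{growth}) both $e^{-t}$ and the terms $\Theta^ks$
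with $2\le k<n$ are $o(\Theta^ns)$. Therefore
$m-\sum_{k=0}^{n-1}\Theta^ks=o(\Theta^ns)$, which is the second limit.
\eop

\section{Asymptotic Expansion}\label{sect:Asym}

Fix $t>0$ and substitute $u=R(x)-R(t)$ in~(\ref{MRL}). Since $dx/du=s(x)$,
the operator $\Theta$ becomes $d/du$. Writing $g(u)=s(x)$, we have
\begin{equation}
   m(t)=\int_0^\infty g(u)e^{-u}\,du,\qquad
   g^{(k)}(u)=\Theta^ks(x)\quad(0\le k\le n+1).
\label{Laplace}
\end{equation}
As $\int_0^\infty u^ke^{-u}\,du=k!$, the sum $\sum_{k=0}^n\Theta^ks(t)$ is
what results when $g$ is replaced by its Taylor polynomial at $u=0$. The
following lemma bounds the error.

\begin{Lem}\label{Lem:Taylor}
Let $w=\sum|h|$, where $h$ runs over a finite list of differentiable
functions, each satisfying $\Theta h=o(h)$. If $\Theta^{n+1}s=o(w)$, then
$m$ is finite and
\[
   m=\sum_{k=0}^n\Theta^ks+o(w).
\]
\end{Lem}

\noindent{\bf Proof.} Given $\e>0$, choose $T>0$ so that on $[T,\infty)$
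we have $|\Theta^{n+1}s|\le\e w$, and $|\Theta h|\le|h|/2$ for each $h$.
Since $\Theta R=1$,
\begin{equation}
   \Theta\big(h^2e^{-R}\big)=\big(2h\,\Theta h-h^2\big)e^{-R}\le0
   \qquad\text{on }[T,\infty).
\label{mono}
\end{equation}
So each $|h|e^{-R/2}$ is nonincreasing there, and hence so is $we^{-R/2}$.
For $t\ge T$ it follows that $|g^{(n+1)}(u)|\le\e w(x)\le\e w(t)e^{u/2}$,
and Taylor's theorem gives
\[
   \bigg|g(u)-\sum_{k=0}^n\Theta^ks(t)\frac{u^k}{k!}\bigg|
   \le\e w(t)\,e^{u/2}\frac{u^{n+1}}{(n+1)!},\qquad u\ge0.
\]
Multiplying by $e^{-u}$ and integrating, we obtain
\[
   \bigg|m(t)-\sum_{k=0}^n\Theta^ks(t)\bigg|\le2^{n+2}\e\,w(t),
   \qquad t\ge T.
\]
\eop

The corrected theorem follows on letting $h$ run over the monomials of
$\Theta^ns$.

\begin{Thm}\label{Thm:Main}
Let the reciprocal $s$ of the failure rate be $n+1$ times continuously
differentiable on $(0,\infty)$. Then for $1\le k\le n+1$,
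\begin{equation}
   \Theta^ks=s\sum_{j_1+\cdots+j_k=k}d(j_1,\dots,j_k)
   \prod_{p=1}^ks^{(j_p)},
\label{Theta}
\end{equation}
where the indices are nonnegative integers and the coefficients are
defined by
\[
   \sum_{j_1+\cdots+j_k=k}d(j_1,\dots,j_k)\prod_{p=1}^kx_p^{j_p}
   =\prod_{p=1}^k(x_1+\cdots+x_p).
\]
Let $W_0=s$, and let $W_k$ be the right side of~\textup{(\ref{Theta})} with
each $s^{(j_p)}$ replaced by $|s^{(j_p)}|$. If~\textup{(\ref{H})} holds,
then $W_{k+1}=o(W_k)$ for $0\le k\le n$, and
\begin{equation}
   m=\sum_{k=0}^n\Theta^ks+o(W_n).
\label{main}
\end{equation}
\end{Thm}

\noindent{\bf Proof.} Put $\partial_p=\partial/\partial t_p$.
Formula~(\ref{Theta}) says that $\Theta^ks(t)$ is the value of
\[
   \bigg(\prod_{p=1}^k(\partial_1+\cdots+\partial_p)\bigg)
   s(t_1)\cdots s(t_{k+1})
\]
at $t_1=\cdots=t_{k+1}=t$. This is trivial for $k=0$. It passes from $k$ to
$k+1$ because differentiation in $t$ applies
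$\partial_1+\cdots+\partial_{k+1}$, by the chain rule, and multiplication
by $s$ supplies the new factor $s(t_{k+2})$.

Thus, if like terms are not collected, $\Theta^ks$ is a sum of monomials
$h=s\,s^{(j_1)}\cdots s^{(j_k)}$, and $W_k=\sum|h|$. The monomials of
$\Theta^{k+1}s$ arise from these by replacing one factor $s^{(j)}$ by
$ss^{(j+1)}$, in all possible ways. If $k\le n$, then $j\le n$, so
by~(\ref{H}) each replacement turns $h$ into a function that is $o(h)$.
Hence $\Theta h=o(h)$ and $W_{k+1}=o(W_k)$. In particular
$|\Theta^{n+1}s|\le W_{n+1}=o(W_n)$, and Lemma~\ref{Lem:Taylor} with
$w=W_n$ gives~(\ref{main}). \eop

We now return to the error term in the form stated by Bradley and Gupta.

\begin{Cor}\label{Cor:Printed}
Let $s$ be $n+1$ times continuously differentiable on $(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\Theta^{n+1}s=o(\Theta^ns)$, then~\textup{(\ref{B})} holds.
\item[(b)] If~\textup{(\ref{H})} holds, and either $n\le1$ or $r$ is
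ultimately nondecreasing, then both~\textup{(\ref{A})}
and~\textup{(\ref{B})} hold.
\end{enumerate}
\end{Cor}

\noindent{\bf Proof.} Part~(a) is Lemma~\ref{Lem:Taylor} with the single
function $h=\Theta^ns$.

For~(b) it suffices, by Theorem~\ref{Thm:Main}, to show that ultimately
$W_k=|\Theta^ks|$ for $0\le k\le n$. When $k\le1$ there is only one
monomial, so we may suppose that $n\ge2$ and that ultimately $s'\le0$.
By~(\ref{H}), inequality~(\ref{mono}) applies to $h=s^{(j)}$ for
$0\le j\le n$ if $T$ is large. It shows that if $s^{(j)}$ vanishes at a
point of $[T,\infty)$, then it vanishes from that point on. So $s^{(j)}$
does not change sign on $[T,\infty)$.

We claim that $(-1)^js^{(j)}\ge0$ there for $0\le j\le n$. For large $T$
this is true when $j=0,1$. Let $2\le j\le n$, and assume it for $j-2$ and
$j-1$. Then $f=(-1)^js^{(j-2)}$ is nonnegative and nonincreasing. If $f''$
were negative somewhere, then $f''\le0$ throughout, and $f$ would be
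concave, nonincreasing and nonconstant on $[T,\infty)$. It would then tend
to $-\infty$, which is impossible. This proves the claim.

The orders of the derivatives in a monomial $h$ of $\Theta^ks$ add up to
$k$. So for $k\le n$ every such monomial satisfies $(-1)^kh\ge0$ on
$[T,\infty)$, and $W_k=|\Theta^ks|$ there. \eop

The remark about zeros in this proof shows that, under~(\ref{H}) with
$n\ge1$, either $s'\le0$ ultimately or $s'>0$ ultimately. Hence part~(b)
leaves out only the case in which $n\ge2$ and $r$ is ultimately strictly
decreasing, and by Theorem~\ref{Thm:Counter} the printed theorem can fail
there. Part~(a) may still apply in that case. For instance, a Weibull
distribution has $s(t)=ct^\alpha$ with $\alpha<1$. Each $\Theta^ks$ is
then a constant multiple of a power of $t$, and
$\Theta t^\beta=c\beta t^{\beta+\alpha-1}=o(t^\beta)$, so~(\ref{A})
and~(\ref{B}) hold for all $n$.

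The first order at which the correction matters is $n=2$. Under~(\ref{H}),
the expansion~(\ref{main}) then reads
\[
   m=s+ss'+s(s')^2+s^2s''+o\big(s(s')^2+s^2|s''|\big),\qquad t\to\infty,
\]
and Theorem~\ref{Thm:Counter} shows that the absolute value cannot be
removed.

\end{document}
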